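# A sharp spectral criterion for perfect recovery by continuum Isomap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Continuum Isomap is known to recover a $d$-dimensional manifold that is isometric to a convex domain. It is shown that isometry and convexity can both be replaced by one spectral condition, which is also necessary: recovery is perfect if and only if the Isomap operator has at most $d+1$ positive eigenvalues. No completeness, analyticity or boundary regularity is assumed. For surfaces, it is enough that the eigenvalues of one sign be finite in number. For every $d\ge3$ the bound $d+1$ is best possible, and there are curved manifolds with only $d+3$ nonzero eigenvalues. The assertion that curvature forces an infinite spectrum is therefore true in dimension two and false in all higher dimensions. The manifolds with exactly one negative eigenvalue are also classified.

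*Keywords:* Manifold learning; Continuum Isomap; Multidimensional scaling; Isometric embedding; Signature

## 1. Introduction

Many methods of nonlinear dimension reduction obtain coordinates from a few eigenvectors of a matrix built from the data. Isomap (Tenenbaum et al., 2000) applies classical multidimensional scaling (MDS) to geodesic distances, and the discarded eigenvalues are commonly used to judge the result. These eigenvalues can be computed, whereas the geometry of the underlying manifold is unknown.

The existing guarantees start from the geometry. The roles of isometry and convexity were identified by Bernstein et al. (2000) and Donoho and Grimes (2002). Zha and Zhang (2007) formulated Isomap as an eigenvalue problem for an integral operator. Their Theorem 1 states that, for an isometric image of an open convex set in $\mathbb R^d$, the $d$ leading eigenfunctions return the parameters up to a rigid motion. Error bounds in this setting are given by Arias-Castro et al. (2020). In the opposite direction, Zha and Zhang remark without proof that a non-flat manifold always produces infinitely many nonzero eigenvalues. This suggests the following question:

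> How many eigenvalues must appear when continuum Isomap fails to reproduce the geodesic distances, and can perfect recovery be certified by counting them?

The operator has since been studied on general metric measure spaces (Adams et al., 2020; Kroshnin et al., 2022; Lim and Mémoli, 2022). It has no negative eigenvalue exactly when the space embeds in a Hilbert space, a fact going back to Schoenberg (1935). Among complete manifolds this singles out Euclidean space (Feragen et al., 2015). Ma and Stepanov (2024) found infinitely many eigenvalues of each sign for products of spheres and real projective spaces. Closest to our subject, Kroshnin et al. (2025) showed that the numbers of positive and negative eigenvalues do not depend on the sampling measure, and related them to pseudo-Euclidean embeddings. These results do not settle the question for a parameterized patch, which is usually incomplete and need have neither symmetry nor a cut locus.

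We answer the question for all smooth connected Riemannian manifolds. Recovery is perfect if and only if there are at most $d+1$ positive eigenvalues. For $d\le2$, failure produces infinitely many eigenvalues of each sign. For $d\ge3$, failure produces at least $d+2$ positive eigenvalues and one negative eigenvalue, and both bounds are attained by one curved manifold with a convex parameter domain. The remark of Zha and Zhang thus holds for surfaces and fails in every higher dimension. We also show that a single negative eigenvalue characterizes pieces of certain cones over projective spaces, possibly multiplied by a Euclidean factor.

Section 2 reviews continuum Isomap, and Section 3 realizes the manifold in a space with an indefinite inner product. The recovery criterion, Theorem 4, is proved in Section 4. Section 5 establishes its sharpness and gives the classification. Section 6 lists what remains open.

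## 2. Continuum Isomap and its signature

Throughout, $(\mathcal M,g)$ is a connected $C^\infty$ Riemannian manifold of dimension $d\ge1$, without boundary and not necessarily complete. An example is $f(\Omega)$, where $f$ is a smooth embedding of a connected open set $\Omega\subset\mathbb R^d$. The geodesic distance $\delta(x,y)$ is the infimum of the lengths of paths in $\mathcal M$ from $x$ to $y$. The curvature tensor is $R$, with $g(R(w,v)v,w)$ the sectional curvature for orthonormal $v,w$.

Let $\mu$ be a Borel probability measure of full support with $\int\delta^4(x_0,x)\,d\mu(x)<\infty$. Put $m(x)=\int\delta^2(x,z)\,d\mu(z)$ and

$$K(x,y)=-\tfrac12\Big(\delta^2(x,y)-m(x)-m(y)+\int m\,d\mu\Big).$$

**Definition.** The *Isomap operator* is the integral operator on $L^2(\mu)$ with kernel $K$. Its numbers of positive and negative eigenvalues, counted with multiplicity, are $n_+$ and $n_-$, and $\nu=\min(n_+,n_-)$. The *Isomap coordinates* $\phi=[\phi_1,\dots,\phi_d]^{\mathrm T}$ are orthogonal continuous eigenfunctions for the $d$ largest positive eigenvalues $\lambda_j$, normalized by $\int\phi_j^2\,d\mu=\lambda_j$.

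We use two known facts. First, suppose that $\psi$ maps $\mathcal M$ onto an open subset of $\mathbb R^d$ and

$$\delta(x,y)=|\psi(x)-\psi(y)|,\qquad x,y\in\mathcal M.\tag{1}$$

Then $K(x,y)=(\psi(x)-c)^{\mathrm T}(\psi(y)-c)$ with $c=\int\psi\,d\mu$. Diagonalizing the positive definite covariance matrix of $\psi$ gives

$$(n_+,n_-)=(d,0),\qquad \phi=Q(\psi-c)\quad\text{with $Q$ orthogonal}.\tag{2}$$

This is the computation in Theorem 1 of Zha and Zhang (2007).

Second, for $x_1,\dots,x_N\in\mathcal M$ let $D=[\delta^2(x_i,x_j)]$, and let $J$ be the orthogonal projection onto the vectors with zero sum. By Kroshnin et al. (2025, Proposition 4.15), $n_+$ and $n_-$ are the suprema, over all finite subsets of $\mathcal M$, of the numbers of positive and of negative eigenvalues of $-\frac12JDJ$.

## 3. Isometric embedding into indefinite spaces

For $x\in U\subset\mathcal M$, let $\Phi_U(x)$ be the function $-\frac12\delta^2(x,\cdot)$ on $U$, taken modulo constants. Let $E_U$ be the span of the differences $\Phi_U(x)-\Phi_U(y)$. For $\sum a_i=\sum b_j=0$, set

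$$\Big\langle\sum a_i\Phi_U(x_i),\sum b_j\Phi_U(y_j)\Big\rangle=-\tfrac12\sum a_ib_j\delta^2(x_i,y_j).$$

Since $\langle F,\Phi_U(y)-\Phi_U(y')\rangle=F(y)-F(y')$, this is a well-defined nondegenerate symmetric form on $E_U$. It satisfies

$$\langle\Phi_U(x)-\Phi_U(y),\Phi_U(x)-\Phi_U(y)\rangle=\delta^2(x,y).\tag{3}$$

By Section 2, its positive and negative indices are at most $n_+$ and $n_-$, with equality for $U=\mathcal M$.

A subspace on which the form vanishes identically is called *isotropic*. An isotropic subspace of finite dimension $j$ lies in a subspace of signature $(j,j)$, so $j\le\nu$.

**Lemma 1.** *Let $B\subset U$, and let $W$ be the span of the differences of points of $\Phi_U(B)$. Suppose that $\iota$ maps $B$ to a finite-dimensional space $\mathcal V$ with a nondegenerate symmetric form, satisfies the analogue of (3), and has affine span $\mathcal V$. Then*

$$\sum a_i\Phi_U(x_i)\mapsto\sum a_i\iota(x_i),\qquad\sum a_i=0,$$

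*is a form-preserving linear map of $W$ onto $\mathcal V$ with kernel $W\cap W^\perp$. In particular, $E_B\cong\mathcal V$ and $\dim W\le\dim\mathcal V+\nu$.*

**Proof.** By polarization, corresponding sums have the same inner products. Hence the left sum is orthogonal to $W$ exactly when the right sum is orthogonal to $\mathcal V$, that is, zero. This shows that the map is well defined and identifies its kernel, which is isotropic. □

A ball $U$ is called *small* if any two of its points are joined by a unique minimizing geodesic, this geodesic lies in $U$, and $\delta^2$ is smooth on $U\times U$. All sufficiently small balls about a point have this property. A small ball is called *finite* if $\dim E_U<\infty$.

**Lemma 2.** *If $\nu<\infty$, every nonempty open set contains a finite ball. If $\nu\le1$, every small ball containing a point where $R\ne0$ is finite.*

**Proof.** Let $U$ be a small ball and $\Phi=\Phi_U$. Normalize functions on $U$ to vanish at a base point, and differentiate $\Phi$ pointwise. A finite-dimensional space of functions is closed under pointwise limits, and linear independence can be checked at finitely many points.

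For $\xi\in T_xU$, put $F(\xi,t)=\Phi(\exp_xt\xi)$ and $F_k(\xi)=\partial_t^kF(\xi,0)$. Then $F_k(\xi)$ is polynomial in $\xi$. It lies in the finite-dimensional space $O_k(x)$ spanned by the partial derivatives of $\Phi$ at $x$ of orders $1,\dots,k$. By Lemma 1, each curve $F(\xi,\cdot)$ lies in an affine space of dimension at most $\nu+1$.

There is therefore a largest $k$ such that $F_1(\xi),\dots,F_k(\xi)$ are independent for some $\xi\in TU$, and such $\xi$ form an open set. For $\xi$ in an open subset of one fiber $T_xU$ and $t$ uniformly small, $\partial_t^{k+1}F$ is a combination of $\partial_tF,\dots,\partial_t^kF$ with smooth coefficients. Solving this linear differential equation gives $F(\xi,t)-\Phi(x)\in O_k(x)$. The points $\exp_xt\xi$ cover an open set, and any small ball in that set is finite.

Now let $\nu\le1$ and $R\ne0$ at $x\in U$. Recall the expansion

$$\delta^2(\exp_xsv,\exp_xtw)=|sv-tw|^2-\tfrac13g(R(w,v)v,w)s^2t^2+O(|(s,t)|^5).$$

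It shows that $F_1(v)$ and $F_2(v)$ are independent whenever $R(\cdot,v)v\neq0$, hence for a dense set of $v$. For such $v$ the curve $F(v,\cdot)$, being planar, lies in $\Phi(x)+O_2(x)$. By continuity, so does $\Phi(U)$. □

**Lemma 3.** *On a finite ball $U$, the map $\Phi=\Phi_U$ is a smooth isometric immersion. Identify tangent vectors with their images. Let $\gamma$ be a geodesic in $U$, $F=\Phi\circ\gamma$, and $w\in T_{\gamma(s)}U$. Then*

$$\langle w,F''(t)\rangle=0,\qquad\langle F''(s),F''(t)\rangle=0,\tag{4}$$

*and every Jacobi field $Y$ along $\gamma$ with $Y(s)=0$ satisfies*

$$\langle w,Y(t)\rangle=(t-s)\,g(w,\nabla_{\gamma'}Y(s)).\tag{5}$$

**Proof.** The functionals $F\mapsto F(y)-F(y')$ span the dual of $E_U$, so $\Phi$ is smooth. Differentiating (3) in $x$ gives

$$\langle d\Phi_x(w),\Phi(\exp_xv)-\Phi(x)\rangle=g(w,v).$$

Differentiation in $v$ proves that $\Phi$ is isometric and gives (5). Taking $x=\gamma(s)$, $v=(t-s)\gamma'(s)$ and differentiating twice in $t$ gives the first identity in (4). For the second, differentiate $\langle F'(s),F''(t)\rangle=0$ in $s$. □

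The following spaces will turn out to be extremal.

**Example.** Let $N$ be one of $\mathbb{RP}^m,\mathbb{CP}^m,\mathbb{HP}^m$ with $m\ge2$, or $\mathbb{OP}^2$ (for which $m=2$), scaled to have diameter $\pi$. Its sectional curvatures lie in $[\frac14,1]$, and every direction lies in a plane of curvature $\frac14$. For $k\ge0$, we call

$$\mathcal C=\mathbb R^k\times(0,\infty)\times N,\qquad g=|dz|^2+dr^2+r^2g_N,$$

a *model cone*. Its curvature tensor annihilates exactly the span of the $z$- and $r$-directions, and

$$\max_{|v|=1}\|R(\cdot,v)v\|=\frac3{4r^2}.\tag{6}$$

Represent points of $N$ by Hermitian idempotents $p$ of order $m+1$ and trace one. Points at distance $\theta$ satisfy $\operatorname{Re}\operatorname{tr}(pp')=\cos^2(\theta/2)$ (see Besse, 1978, Chapter 3, for these spaces). Let $\mathcal V$ consist of the pairs $(z,X)$ with $z\in\mathbb R^k$ and $X$ Hermitian, with the quadratic form

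$$|z|^2+2\operatorname{tr}X^2-(\operatorname{tr}X)^2.$$

This form is positive definite on the pairs with $\operatorname{tr}X=0$, and negative on their orthogonal complement, the line through $(0,I)$. Embed $\mathcal C$ in $\mathcal V$ by $(z,r,p)\mapsto(z,rp)$. The value of the form on the difference of two points is

$$|z-z'|^2+r^2+r'^2-2rr'\cos\theta,$$

which is their squared geodesic distance in $\mathcal C$. For real and complex matrices, the last three terms are the squared nuclear norm of $rp-r'p'$, a formula familiar in phase retrieval (Balan and Zou, 2016).

The cone is connected and analytic and has affine span $\mathcal V$. Every nonempty open subset therefore has the same affine span.

## 4. Perfect recovery

**Theorem 4.** *The following conditions are equivalent.*

(a) *The Isomap operator has at most $d+1$ positive eigenvalues.*

(b) *There is a map $\psi$ of $\mathcal M$ onto an open subset of $\mathbb R^d$ with convex closure such that (1) holds.*

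(c) *The Isomap coordinates are defined and satisfy $|\phi(x)-\phi(y)|=\delta(x,y)$ for all $x,y$.*

*If $d\le2$, they are also equivalent to the following.*

(d) *At least one of $n_+,n_-$ is finite.*

*When (a)–(c) hold, $(n_+,n_-)=(d,0)$ and $\phi$ equals $\psi$ up to a rigid motion.*

**Proof.** By (2), condition (b) implies all the other statements. Conversely, a map $\psi:\mathcal M\to\mathbb R^d$ satisfying (1) has open image by invariance of domain. The closure of the image is convex, because a length metric has approximate midpoints. In particular, (c) implies (b).

The remaining implications follow from three propositions proved below. Under (a) we have $\nu<\infty$, and $\mathcal M$ is flat by Lemma 2 and Proposition 7. Under (d) with $d\le2$ it is flat by Proposition 6, since curves are always flat. In both cases Proposition 5 supplies $\psi$. □

### 4.1. Flat manifolds and the convexity condition

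Flatness alone allows holes, nontrivial holonomy and irregular boundaries. Finiteness of $\nu$ prevents any of them from affecting the distances.

**Proposition 5.** *If $\mathcal M$ is flat and $\nu<\infty$, then (1) holds for some $\psi:\mathcal M\to\mathbb R^d$.*

**Proof.** A *flat ball* is a ball $B$ whose closure is identified, preserving distances, with the closed Euclidean ball of the same radius. For $y\in B$ and $x\in\mathcal M\setminus\{y\}$, let $\Sigma(y,x)$ be the set of unit vectors $e$ such that

$$\delta(x,y+se)=\delta(x,y)-s\tag{7}$$

for small $s>0$. If $x\in B$, it consists of the direction of $x$. Otherwise

$$\delta(x,y)=\min_{z\in\partial B}\big(\delta(x,z)+|z-y|\big),$$

and the equality case of the triangle inequality shows that $\Sigma(y,x)$ consists of the directions of the minimizers. Thus $\Sigma(y,x)$ is nonempty and has closed graph in $y$, and (7) persists until the ray reaches $x$ or $\partial B$. By the formula for differentiating a minimum (Danskin, 1967), the one-sided derivative of $\delta(x,\cdot)$ at $y$ in a direction $e$ is $-\max\{e'\cdot e:e'\in\Sigma(y,x)\}$.

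*Step 1: an isolated point $e$ of $\Sigma(y,x)$ is its only point.* Write $\Phi=\Phi_{\mathcal M}$. By (3), a difference $\delta^2(z,\cdot)-\delta^2(z',\cdot)$ is an affine function of $\Phi(\cdot)$. By Lemma 1, the functions $\delta^2(z,\cdot)|_B$, $z\in\mathcal M$, therefore span a finite-dimensional space. A one-sided derivative at $y$ is a linear, hence continuous, functional on that space. It follows that

$$p(z)=\max\{e'\cdot e:e'\in\Sigma(y,z)\}$$

is continuous on $\mathcal M\setminus\{y\}$.

Suppose that $e_2\in\Sigma(y,x)\setminus\{e\}$. Choose $c<1$ with $e'\cdot e<c$ for all $e'\in\Sigma(y,x)\setminus\{e\}$. Choose $\eta>0$ smaller than the distances from $y$ to $x$ and to $\partial B$. For $0<\varepsilon<\eta/2$, join $y+\eta e_2$ to $x$ by a path of length at most $\delta(x,y)-\eta+\varepsilon$. Every $z$ on this path satisfies

$$\delta(y,z)>\eta/2,\qquad\delta(y,z)+\delta(z,x)\le\delta(y,x)+\varepsilon.$$

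Along the path, $p$ passes from $e_2\cdot e<c$ to $1$. Hence for some such $z$ there is $e_\varepsilon\in\Sigma(y,z)$ with $e_\varepsilon\cdot e=c$, and

$$\delta(x,y+\tfrac\eta2e_\varepsilon)\le\delta(x,z)+\delta(z,y)-\tfrac\eta2\le\delta(x,y)-\tfrac\eta2+\varepsilon.$$

A limit point $e'$ of the $e_\varepsilon$ as $\varepsilon\to0$ lies in $\Sigma(y,x)$ and has $e'\cdot e=c$, a contradiction.

*Step 2: propagation along rays.* Fix $x\in\mathcal M$ and $a\in\mathbb R^d$. Let $G$ be the interior of $\{y\in B:\delta(x,y)=|y-a|\}$, and let $y\in G\setminus\{a\}$. We claim that $G$ contains every point of $B$ on the open ray from $a$ through $y$.

If $x\in B$, then $a=x$ and $G=B$. Suppose that $x\notin B$. At each point of $G$, the only element of $\Sigma(\cdot,x)$ points to $a$, and (7) holds up to $\partial B$. So if $G$ is contracted toward $a$, the part of the image lying in $B$ is contained in $G$. This proves the claim between $a$ and $y$.

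Suppose that $y_0\in B$ is the first point beyond $y$ on the ray that is not in $G$. By continuity, the direction $e$ from $y_0$ to $a$ belongs to $\Sigma(y_0,x)$. Let $y'$ be close to $y_0$, and let $e'\in\Sigma(y',x)$ be close to $e$. The ray from $y'$ in direction $e'$ meets $G$ near $y$, so it points to $a$, and (7) gives $\delta(x,y')=|y'-a|$.

Taking $y'=y_0$ shows that $e$ is isolated, so $\Sigma(y_0,x)=\{e\}$ by Step 1. By the closed graph property, the preceding argument now applies to every $y'$ near $y_0$. Thus $y_0\in G$, a contradiction.

*Step 3: propagation in all directions.* Call a flat ball $U$ *stable* if the images under $\Phi$ of all its nonempty open subsets have the same affine span. Every flat ball contains a stable one, obtained by minimizing the dimension of this span.

Fix a stable $U$ with its coordinates. Let $B$ be a flat ball with coordinates in which

$$\delta(x,y)=|x-y|\quad\text{for all }x\in U\tag{8}$$

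holds for $y$ in some nonempty open subset of $B$. Let $G$ be the largest such subset. We show that $G=B$.

Let $x_0\in U$ and $y\in G\setminus\{x_0\}$, and let $y'\in B$ lie on the open coordinate ray from $x_0$ through $y$. By Step 2, the expression $\delta^2(x,y'')-|x-y''|^2$ vanishes for $x$ near $x_0$ and $y''$ near $y'$. This expression equals

$$\big(\delta^2(x,y'')-\delta^2(x,x_0)\big)+\big(|x-x_0|^2-|x-y''|^2\big).$$

The first term is an affine function of $\Phi(x)$. So is the second, since the coordinates of $x$ are affine functions of differences of squared distances to points of $U$. By stability the expression vanishes for all $x\in U$. Hence $y'\in G$.

Now let $y_0\in B\cap\overline G$. Choose $x_0\in U$ with coordinates different from those of $y_0$, and choose $y_1\in B$ beyond $y_0$ on the ray from $x_0$. Any $y\in G$ sufficiently close to $y_0$ lies strictly between $y_1$ and a point of $U$. Two applications of the preceding paragraph give first $y_1\in G$ and then $y_0\in G$. So $G$ is closed in $B$, and $G=B$.

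Starting from $B=U$ and following chains of overlapping flat balls, we obtain a local isometry $\psi_U:\mathcal M\to\mathbb R^d$ that satisfies (1) for $x\in U$ and $y\in\mathcal M$. It is single-valued because (8) determines the coordinates of $y$. Any two local isometries of a connected manifold into $\mathbb R^d$ differ by a rigid motion, so one map $\psi$ serves for all stable balls. Their union is dense, and (1) follows by continuity. □

### 4.2. Surfaces

On a finite ball, arc length along a geodesic turns out to be a rational function of a ratio of Jacobi fields. This is an instance of the classical link between rational functions and divided-difference kernels of finite rank (Löwner, 1934). We then compare neighboring geodesics to rule out critical points of that function.

**Proposition 6.** *If $d=2$ and $\nu<\infty$, then $\mathcal M$ is flat.*

**Proof.** Otherwise Lemma 2 gives a finite ball $U$ on which the Gaussian curvature $\kappa$ never vanishes. Orient $U$. For $\xi$ in the unit tangent bundle $SU$, let $e(t)$ be the unit normal along the geodesic with initial velocity $\xi$. Let $a,b$ solve $y''+\kappa y=0$ along this geodesic, with

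$$a(0)=b'(0)=1,\qquad a'(0)=b(0)=0.$$

The function $u=b/a$ has $u'=a^{-2}$. Denote its local inverse by $t=\rho_\xi(u)$, so that

$$\rho_\xi(u)=u-\tfrac13\kappa(0)u^3+O(u^4).\tag{9}$$

*Step 1: $\rho_\xi$ is rational.* Applying (5) to $Y(t)=(a(s)b(t)-b(s)a(t))e(t)$ gives

$$\langle a(s)e(s),a(t)e(t)\rangle=\frac{t-s}{u(t)-u(s)}.$$

Let $n=\dim E_U$ and take distinct small $s_0,\dots,s_n$. There is a nontrivial relation $\sum c_ia(s_i)e(s_i)=0$. Hence

$$\sum_{i=0}^n c_i\frac{\rho_\xi(u)-s_i}{u-u(s_i)}=0.$$

Solving for $\rho_\xi$ shows that it is rational of degree at most $n$. By (9) it is not a Möbius transformation, so its degree is at least two.

*Step 2: a smoothly varying critical value.* Let $\ell$ be the largest degree that occurs, attained at $\xi_0$. For polynomials $p,q$ of degree at most $\ell$, the conditions

$$q(0)=1,\qquad q\rho_\xi-p=O(u^{2\ell+1})$$

form a square linear system whose coefficients are smooth in $\xi$. Every solution represents $\rho_\xi$, because a polynomial of degree at most $2\ell$ that vanishes to order $2\ell+1$ is zero. At $\xi_0$ the solution is unique, since the degree is exactly $\ell$. Thus, near $\xi_0$, we have $\rho_\xi=p/q$ with smooth coefficients and degree $\ell$.

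Pass to an open subset on which the number of distinct critical points in the Riemann sphere is maximal. There the critical points have locally constant multiplicities. Each is locally a simple zero of a derivative of the Wronskian of $p$ and $q$, and so varies smoothly. By the Riemann–Hurwitz formula there are $2\ell-2$ critical points, counted with multiplicity. At most $\ell-1$ of them lie over $\infty$. Hence some critical point $u_0$ has a finite value $t_0\in\mathbb C$.

Let $\Gamma_s$ be the geodesic flow. Changing the initial point of the Jacobi equation gives

$$\rho_{\Gamma_s\xi}\Big(\frac{a(s)u-b(s)}{b'(s)-a'(s)u}\Big)=\rho_\xi(u)-s.\tag{10}$$

Since $a'(s)\ne0$ for small $s\ne0$, a small displacement along the flow makes $u_0$ finite. On an open subset of $SU$ we therefore have

$$\rho_\xi(u)=t_0(\xi)+(u-u_0(\xi))^k\,c(\xi,u),\qquad k\ge2.\tag{11}$$

Here all functions are smooth, and $c$ is holomorphic in $u$ and nonzero near $u_0$. If $X$ generates the geodesic flow, (10) gives $Xt_0=-1$.

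*Step 3: comparison of neighboring geodesics.* Let $V$ generate rotation in the fibers of $SU$, and let $H$ be the horizontal field in the direction $e$. We have the standard identities

$$[V,H]=-X,\qquad d\Gamma_t(H)=aH+a'V,\qquad d\Gamma_t(V)=bH+b'V.$$

Thus $\Gamma_t^*V=aV-bH$. The flow preserves Liouville measure, and $V,H$ are divergence free. Taking divergences gives $Va=Hb$ at fixed $t$. With $b=ua$, this becomes

$$(V-uH)(a^2)=2a^2Hu.\tag{12}$$

Now regard $\xi$ and $u$ as the independent variables of $\rho$. We have $a^2=\rho_u$. For $L=V$ or $H$, the chain rule converts derivatives at fixed $t$ by

$$Lu=-\frac{L\rho}{\rho_u},\qquad L(a^2)=L\rho_u-\frac{\rho_{uu}}{\rho_u}L\rho.$$

Writing $S=V\rho-uH\rho$, we obtain from (12)

$$S_u-\frac{\rho_{uu}}{\rho_u}S+3H\rho=0.\tag{13}$$

This is an identity of rational functions of $u$, so it also holds near $u_0$. There, (11) gives

$$\frac{\rho_{uu}}{\rho_u}=\frac{k-1}{u-u_0}+O(1),\qquad L\rho=Lt_0+O((u-u_0)^{k-1}).$$

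The pole and the constant term in (13) yield

$$Vt_0=u_0Ht_0,\qquad(2-k)S_u(u_0)+3Ht_0=0.$$

If $k=2$, then $Ht_0=0$. If $k\ge3$, then $S_u(u_0)=-Ht_0$, so $(k+1)Ht_0=0$. In both cases $Ht_0=Vt_0=0$ on an open set. Therefore $Xt_0=-[V,H]t_0=0$, contradicting $Xt_0=-1$. □

**Example.** Every spherical cap, however small, has $n_+=n_-=\infty$. So does every planar domain whose closure is not convex. The same holds in any dimension if $\mathcal M$ contains a piece of a non-flat totally geodesic surface, because a small disc in that surface inherits its distances from $\mathcal M$.

### 4.3. Higher dimensions

If $n_+\le d+1$ or $n_-\le1$, the geodesics of a finite ball become plane curves in $E_U$. Immersions with planar geodesics were classified in the Euclidean case through the work of Hong (1973), Little (1976) and Sakamoto (1977), and were studied in indefinite spaces by Blomstrom (1986). In our case the accelerations are null vectors and the second fundamental form is not parallel, so we argue directly. Step 1 below uses the polarization identities of O'Neill (1965). Step 3 adapts the duality idea used for Osserman manifolds (Rakić, 1999).

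**Proposition 7.** *Let $U$ be a finite ball on which $R$ vanishes nowhere. Then $n_+\ge d+2$. If also $n_-\le1$, then $U$ is locally isometric to a model cone.*

**Proof.** Assume either that $n_+\le d+1$, and set $\sigma=-1$, or that $n_-\le1$, and set $\sigma=1$. We must exclude the first case and identify $U$ in the second. On each normal space of $\Phi_U$, the form $\sigma\langle\cdot,\cdot\rangle$ is nondegenerate with at most one negative square. Its isotropic subspaces thus have dimension at most one.

*Step 1: the second fundamental form $h$.* By (4), the accelerations $F''(t)$ of a geodesic span an isotropic subspace of each normal space along it. Hence $h(v,v)$ is null, and $h(v,v)$ and $(\nabla_vh)(v,v)$ are linearly dependent. Define a symmetric operator $A_v$ by

$$g(A_vw,z)=\langle h(v,v),h(w,z)\rangle.$$

Polarizing $\langle h(v,v),h(v,v)\rangle=0$ and using the Gauss equation, we get

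$$A_vv=0,\qquad\langle h(v,w),h(v,z)\rangle=-\tfrac12g(A_vw,z),\qquad R(\cdot,v)v=\tfrac32A_v.\tag{14}$$

Since $R\ne0$, the vectors $h(v,v)$ at a point do not all lie on one line. In an orthonormal normal basis, their components are quadratic forms $q,q_1,q_2,\dots$ with $q^2=\sum q_i^2$, and some $q_i$ is not a multiple of $q$.

A quadratic form that vanishes on the zero cone of an indefinite one is a multiple of it. So $q$ is semidefinite, and we may assume $q\ge0$. Since $|q_i|\le q$, the space $\mathcal N=\ker q$ is the kernel of $h$, and $q$ has rank at least two. All the $h(v,v)$ lie in one half of the null cone. Therefore

$$\sigma g(A_vw,w)\le0,\quad\text{with equality iff $h(v,v)$ and $h(w,w)$ are dependent}.\tag{15}$$

In particular, $A_v\ne0$ for $v\notin\mathcal N$.

The components $C,C_1,C_2,\dots$ of $(\nabla_vh)(v,v)$ are cubic forms with $C_iq=Cq_i$. The form $q$ is irreducible over $\mathbb R$ and fails to divide some $q_i$, so it divides $C$. Thus $(\nabla_vh)(v,v)=3\alpha(v)h(v,v)$ for a one-form $\alpha$. This form is smooth, as one sees by evaluating it on a local frame outside $\mathcal N$. By the Codazzi equation $\nabla h$ is symmetric, so

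$$(\nabla_uh)(v,w)=\alpha(u)h(v,w)+\alpha(v)h(w,u)+\alpha(w)h(u,v).\tag{16}$$

*Step 2: the eigenvalues of $A_v$.* Along a geodesic with velocity $v$, put $a(t)=\alpha(v)$. Equations (14) and (16) give, in a parallel frame,

$$A_v'=4aA_v.\tag{17}$$

A unit eigenvector of $R(\cdot,v)v$ with nonzero eigenvalue therefore extends to a parallel eigenvector field $w(t)$, whose eigenvalue satisfies $\kappa'=4a\kappa$. Differentiating $w$ in $E_U$ and using (14) and (16), we find

$$w'=h(v,w),\qquad w''=2aw'+\alpha(w)h(v,v)+\tfrac13\kappa w.$$

By (4), the function $y(t)=\langle w(0),w(t)\rangle$ satisfies $y''=2ay'+\kappa y/3$. By (5), $y=t/j(t)$, where $j''+\kappa j=0$, $j(0)=0$ and $j'(0)=1$. Thus, with coefficients evaluated at zero,

$$y=1+\frac\kappa6t^2+\frac{\kappa'}{12}t^3+\Big(\frac{7\kappa^2}{360}+\frac{\kappa''}{40}\Big)t^4+O(t^5).$$

Comparing the coefficients of $t^2$ in the equation for $y$ gives

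$$\frac{7\kappa^2}{30}+\frac{3\kappa''}{10}=\frac{2a'\kappa}3+\frac{a\kappa'}2+\frac{\kappa''}6+\frac{\kappa^2}{18}.$$

Substituting $\kappa'=4a\kappa$ and $\kappa''=(4a'+16a^2)\kappa$ yields $\kappa=\frac34(a'-a^2)$.

Define a quadratic form $\beta$ and a symmetric operator $B$ by

$$\beta(v)=g(Bv,v)=\alpha(v)^2-(\nabla_v\alpha)(v).\tag{18}$$

We have shown that every nonzero eigenvalue of $A_v$ equals $-\beta(v)/2$. By (15), and by continuity when $v\in\mathcal N$,

$$A_v^2=-\tfrac12\beta(v)A_v,\qquad\sigma\beta(v)=2\|A_v\|.\tag{19}$$

Hence $\sigma B$ is positive semidefinite with kernel $\mathcal N$.

*Step 3: $B$ has only one nonzero eigenvalue.* Let $v\notin\mathcal N$, and let $w$ be a unit vector in the range of $A_v$. Then $w\perp\mathcal N$. By (19), the quadratic form

$$z\mapsto\sigma\big(\tfrac12\beta(z)+g(A_zw,w)\big)=\sigma g\big((\tfrac12B+A_w)z,z\big)$$

is nonnegative and vanishes at $v$. Thus $A_wv=-Bv/2$. Applying (19) to $A_w$ gives $\beta(w)=|Bv|^2/\beta(v)$.

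Let $v_1,v_2$ be eigenvectors of $\sigma B$ for its largest and smallest positive eigenvalues. The last identity shows that the range of $A_{v_i}$ lies in the eigenspace of $v_i$. If the two eigenvalues differed, then $g(A_{v_1}v_2,v_2)=0$. By (15), $h(v_1,v_1)$ and $h(v_2,v_2)$ would be proportional, so $A_{v_1}$ and $A_{v_2}$ would have the same nonzero range. This is impossible.

Consequently $B=bP$, where $\sigma b>0$ and $P$ is the orthogonal projection onto $\mathcal N^\perp$. Both $b=\operatorname{tr}B^2/\operatorname{tr}B$ and $P=B/b$ are smooth, and $P$ has constant rank at least two.

*Step 4: the sign of $b$.* Let $Z$ be the vector field dual to $\alpha$, and put $Z_1=PZ$ and $Z_0=Z-Z_1$. For a section $\eta$ of $\mathcal N$, differentiating $h(\eta,\cdot)=0$ and using (16) gives $P\nabla_u\eta=-\alpha(\eta)Pu$. Since $\nabla_uP$ is symmetric and interchanges $\mathcal N$ and $\mathcal N^\perp$,

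$$(\nabla_uP)w=g(Z_0,w)Pu+g(Pu,w)Z_0.\tag{20}$$

By (17) and (19), $(b|Pv|^2)'=4\alpha(v)b|Pv|^2$ along geodesics. Together with (20), this gives

$$\operatorname{grad}\log|b|=4Z-2Z_0.\tag{21}$$

By the Gauss equation, each $R(z,u)$ annihilates $\mathcal N$, so it commutes with $P$. Hence $\nabla^2_{z,u}P=\nabla^2_{u,z}P$. Computed from (20), the $\mathcal N\otimes\mathcal N^\perp$ component of this identity is

$$L(z)\otimes Pu=L(u)\otimes Pz,\qquad\text{where }L(z)=(I-P)\nabla_zZ_0-g(Z_0,z)Z_0.$$

Choosing $Pu$ outside the span of $Pz$ shows that $L=0$. Therefore

$$\nabla_uZ_0=g(Z_0,u)Z_0-|Z_0|^2Pu.\tag{22}$$

In particular $\nabla Z_0$ is symmetric, and by (21) so is $\nabla Z$. Definition (18) now reads

$$\nabla_uZ=\alpha(u)Z-bPu.\tag{23}$$

Differentiate (23) and antisymmetrize, using (20) and (21). For $u,w\in\mathcal N^\perp$ the result is

$$R(u,w)Z=3b\big(\alpha(w)u-\alpha(u)w\big).$$

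Take $w=Z_1$ and a unit vector $u\in\mathcal N^\perp$ orthogonal to it. Then

$$\sigma g(R(u,Z_1)Z_1,u)=3\sigma b|Z_1|^2.$$

The left side is nonpositive by (14) and (15), while $\sigma b>0$. Hence $Z_1=0$. Comparing (22) with (23) gives $b=|Z|^2$. So $b>0$ and $\sigma=1$, which excludes $n_+\le d+1$.

*Step 5: the cone.* Put $r=b^{-1/2}$. By (21) and (23),

$$\operatorname{grad}r=-rZ,\qquad|\operatorname{grad}r|=1,\qquad\nabla_u\operatorname{grad}r=Pu/r.$$

With (20), these identities show that the projection $P+dr\otimes\operatorname{grad}r$ is parallel. By the local de Rham theorem, $U$ is locally a product. The factor tangent to the kernel of this projection is flat, because that kernel lies in $\mathcal N$. On the other factor, $|\operatorname{grad}r|=1$ and $\operatorname{Hess}r=(g-dr^2)/r$. Its metric is therefore $dr^2+r^2g_N$, where $\dim N=\operatorname{rank}P\ge2$.

For a $g_N$-unit vector $v$ and $w\perp v$ tangent to $N$, we have $R(w,v)v=R^N(w,v)v-w$. By (14) and (19), the only nonzero eigenvalue of $R(\cdot,v)v$ is $-\frac34br^2=-\frac34$, and it does occur. So the sectional curvatures of $N$ lie in $[\frac14,1]$, with minimum $\frac14$.

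Moreover $\alpha(v)=0$, so (17) gives $(\nabla_vR)(\cdot,v)v=0$. On fields tangent to $N$, the two connections differ by multiples of $\partial_r$, which $R$ annihilates. Hence $(\nabla^N_vR^N)(\cdot,v)v=0$ for all $v$. This condition implies that $N$ is locally symmetric (Besse, 1978, Chapter 2). A locally symmetric space of positive curvature is locally a compact symmetric space of rank one (Helgason, 1978). With minimum curvature $\frac14$, it is locally one of the projective spaces of Section 3. □

## 5. Curved manifolds with finite spectrum

We first show that Theorem 4 is sharp, even for parameterized manifolds with a convex domain.

**Example.** Let $\Omega=\{\tau\in\mathbb R^3:\tau_1,\tau_2,\tau_3>0,\ |\tau|<1\}$ and

$$f(\tau)=\frac{\tau\otimes\tau\otimes\tau\otimes\tau}{|\tau|^3}\in\mathbb R^{81}.$$

In polar coordinates $\tau=r\omega$, the induced metric is $dr^2+4r^2|d\omega|^2$. Thus $f(\Omega)$ is an open piece of the model cone over $\mathbb{RP}^2$, and the planes orthogonal to $\partial_r$ have curvature $-3/(4r^2)$.

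Two points of $\Omega$ subtend an angle less than $\pi/2$. The planar sector between them is therefore, in the induced metric, a flat sector of angle less than $\pi$. Its chord stays in $\Omega$ and realizes the distance in the cone. Hence

$$\delta^2(f(\tau),f(\tau'))=(|\tau|+|\tau'|)^2-\frac{4(\tau^{\mathrm T}\tau')^2}{|\tau||\tau'|}.$$

By Lemma 1, $E_{f(\Omega)}$ is the space $\mathcal V$ of real symmetric matrices of order three, so $(n_+,n_-)=(5,1)$. Taking the product with $(0,1)^{d-3}$ gives a curved manifold with

$$(n_+,n_-)=(d+2,1)$$

for every $d\ge3$ and every admissible $\mu$. In these dimensions, $d+1$ cannot be replaced by $d+2$ in Theorem 4(a), and condition (d) does not imply perfect recovery.

The model cones account for all manifolds with one negative eigenvalue.

**Theorem 8.** *The Isomap operator has exactly one negative eigenvalue if and only if there is a distance-preserving map of $\mathcal M$ onto an open subset of a model cone. If the base of the cone is $\mathbb{FP}^m$ and $a=\dim_{\mathbb R}\mathbb F$, then*

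$$n_+=d+\tfrac12(m-1)(am+2).$$

**Proof.** Given such a map, Lemma 1 shows that $E_{\mathcal M}\cong\mathcal V$. So $n_-=1$ and $n_+=k+m+am(m+1)/2$. The formula follows from $d=k+1+am$.

Conversely, let $n_-=1$. By Proposition 5 and (2), the open set where $R\ne0$ is nonempty. By the second part of Lemma 2 and Proposition 7, it is locally isometric to model cones. On this set, the function $r$ defined by (6) has unit gradient. The curvature therefore cannot tend to zero along a path of finite length, and the set is all of $\mathcal M$.

A local isometry between model cones preserves $r$ and the kernel of the curvature tensor. It therefore splits into local isometries of the Euclidean factors and of the projective spaces, and these extend to global isometries. It follows that a single model $\mathcal C$ serves throughout $\mathcal M$, and that every local isometry of $\mathcal C$ agrees locally with a global one. By Lemma 1, a global isometry of $\mathcal C$ extends to an affine isometry of $\mathcal V$.

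Cover $\mathcal M$ by balls $U$ with distance-preserving maps $\iota_U$ onto open subsets of $\mathcal C$. Let $W$ be the span of the differences of points of $\Phi_{\mathcal M}(U)$. By Lemma 1 it maps onto $\mathcal V$, so it contains a negative vector. Since $n_-=1$, the orthogonal complement of that vector in $E_{\mathcal M}$ is positive definite. Hence $W\cap W^\perp=0$, and

$$\Phi_{\mathcal M}=\Lambda_U\circ\iota_U\quad\text{on }U,$$

where $\Lambda_U$ is an injective affine map on $\mathcal V$ whose linear part preserves the forms.

If $U$ and $U'$ overlap, then $\iota_{U'}=\chi\circ\iota_U$ on some nonempty open set, for a global isometry $\chi$ of $\mathcal C$. Open subsets of $\mathcal C$ have affine span $\mathcal V$, so $\Lambda_U=\Lambda_{U'}\circ\chi$. By connectedness, $\Lambda_U(\mathcal C)$ is independent of $U$ and contains $\Phi_{\mathcal M}(\mathcal M)$. By (3), the map $\Lambda_U^{-1}\circ\Phi_{\mathcal M}:\mathcal M\to\mathcal C$ preserves distances. Its image is open by invariance of domain. □

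**Corollary 9.** *If recovery is not perfect, then $n_+\ge d+2$ and $n_-\ge1$. In particular, the Isomap operator never has rank $d+1$ or $d+2$. Its rank is $d+3$ if and only if $d\ge3$ and $\mathcal M$ has a distance-preserving map onto an open subset of the model cone with $k=d-3$ and $N=\mathbb{RP}^2$.*

**Proof.** The bound on $n_+$ is Theorem 4. If $n_-=0$, then (4) gives $h=0$ on every finite ball. In that case $\mathcal M$ is flat by Lemma 2, and recovery is perfect by Proposition 5. Rank $d+3$ therefore means $(n_+,n_-)=(d+2,1)$. By Theorem 8, this occurs exactly when $m=2$ and $a=1$. □

## 6. Conclusions

Perfect recovery by continuum Isomap is equivalent to the bound $n_+\le d+1$, so isometry and convexity can be read from the spectrum. For curves and surfaces, the only possible signatures are $(d,0)$ and $(\infty,\infty)$. From dimension three on, curved manifolds can have finite spectrum, and those with one negative eigenvalue are described by Theorem 8.

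Two problems remain open here. We have not classified the manifolds with $d\ge3$ and $2\le n_-<\infty$. Our results also concern exact eigenvalue counts. For noisy data one would want a quantitative version that bounds the distortion of the Isomap coordinates in terms of $\lambda_{d+2}$.

## References

Adams, H., Blumstein, M., Kassab, L., 2020. Multidimensional scaling on metric measure spaces. Rocky Mountain J. Math. 50, 397–413.

Arias-Castro, E., Javanmard, A., Pelletier, B., 2020. Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning. J. Mach. Learn. Res. 21.

Balan, R., Zou, D., 2016. On Lipschitz analysis and Lipschitz synthesis for the phase retrieval problem. Linear Algebra Appl. 496, 152–181.

Bernstein, M., de Silva, V., Langford, J., Tenenbaum, J., 2000. Graph approximations to geodesics on embedded manifolds. Technical Report, Stanford University.

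Besse, A.L., 1978. Manifolds All of Whose Geodesics Are Closed. Springer, Berlin.

Blomstrom, C., 1986. Planar geodesic immersions in pseudo-Euclidean space. Math. Ann. 274, 585–598.

Danskin, J.M., 1967. The Theory of Max-Min. Springer, Berlin.

Donoho, D., Grimes, C., 2002. When does Isomap recover the natural parametrization of families of articulated images? Technical Report 2002-27, Department of Statistics, Stanford University.

Feragen, A., Lauze, F., Hauberg, S., 2015. Geodesic exponential kernels: when curvature and linearity conflict. In: Proceedings of CVPR 2015.

Helgason, S., 1978. Differential Geometry, Lie Groups, and Symmetric Spaces. Academic Press, New York.

Hong, S.L., 1973. Isometric immersions of manifolds with plane geodesics into Euclidean space. J. Differential Geom. 8, 259–278.

Kroshnin, A., Ma, T., Stepanov, E., 2025. On the signature of squared distance matrices of metric measure spaces. arXiv:2508.07340.

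Kroshnin, A., Stepanov, E., Trevisan, D., 2022. Infinite multidimensional scaling for metric measure spaces. arXiv:2201.05885.

Lim, S., Mémoli, F., 2022. Classical multidimensional scaling on metric measure spaces. arXiv:2201.09385.

Little, J.A., 1976. Manifolds with planar geodesics. J. Differential Geom. 11, 265–285.

Löwner, K., 1934. Über monotone Matrixfunktionen. Math. Z. 38, 177–216.

Ma, T., Stepanov, E., 2024. On eigenvalues and eigenfunctions of the operators defining multidimensional scaling on some symmetric spaces. arXiv:2401.11571.

O'Neill, B., 1965. Isotropic and Kähler immersions. Canad. J. Math. 17, 907–915.

Rakić, Z., 1999. On duality principle in Osserman manifolds. Linear Algebra Appl. 296, 183–189.

Sakamoto, K., 1977. Planar geodesic immersions. Tôhoku Math. J. 29, 25–56.

Schoenberg, I.J., 1935. Remarks to Maurice Fréchet's article "Sur la définition axiomatique d'une classe d'espaces distanciés vectoriellement applicable sur l'espace de Hilbert". Ann. Math. 36, 724–732.

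Tenenbaum, J., de Silva, V., Langford, J., 2000. A global geometric framework for nonlinear dimensionality reduction. Science 290, 2319–2323.

Zha, H., Zhang, Z., 2007. Continuum Isomap for manifold learnings. Comput. Statist. Data Anal. 52, 184–200.
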